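# Designing Peptides that Avoid MHC Binding Is as Hard with First Order Sequence Features as with Any Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long peptide is commonly predicted to bind an MHC when one of its windows of $n$ residues scores above a threshold. Finding the best single window is NP-hard for second order models and easy for first order ones. We show that this separation disappears when the task is to complete a template so that no window binds. For every fixed alphabet size $q\ge2$ and every fixed order, we reduce this task in polynomial time to the same task for one first order model. The new model has windows of length $n+O(\sqrt n)$ and integer coefficients bounded in terms of $q$. It follows that the first order problem is NP-complete, and that the base of its $q^n$ dynamic program can be lowered if and only if the primal pathwidth Strong Exponential Time Hypothesis fails. We also show that deciding whether two peptides can be joined by a linker of any length without creating a binder is PSPACE-complete for one first order model. All results treat $n$ as a growing parameter.

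## 1 Introduction

Major Histocompatibility Complexes (MHCs) display fragments of proteins to T cells, and protein engineers often need to prevent this. A therapeutic protein should be rid of fragments that provoke an immune response [11], and the spacers in a vaccine should not create new epitopes [14]. These tasks constrain every window of a long sequence at once. They can be solved by dynamic programming over windows, as done by Parker et al. [11], at a cost of about $q^n$ per position for $q$ residues and windows of length $n$.

Dai et al. [1] model binding as a linear combination of sequence features, and score a long peptide by its best window. They prove that optimizing one window is NP-hard with second order features, in line with earlier results on pairwise energies [12], and they note that a greedy choice suffices with first order features. This suggests that engineering would become tractable if interactions between residues could be ignored. To our knowledge, no hardness result was known for avoiding the binders of a single first order model.

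In this work we determine how far their hardness result extends for their own windowed predictor. We show that a design problem for any list of models of fixed order can be rewritten for one first order model, over the same alphabet, with the window growing by only $O(\sqrt n)$ (Theorem 4). We deduce that the dynamic program has the optimal base under the Strong Exponential Time Hypothesis (SETH), and we identify a weaker hypothesis to which this optimality is equivalent (Theorem 5). Finally, we show that first order linker design is PSPACE-complete (Theorem 6).

The closest techniques come from recurrences. Joshi et al. [5], Magen et al. [8] and Doron-Arad et al. [2] make one repeated threshold rule act as many gates by placing signals at positions that do not interfere, and we borrow this idea. Parfenov and Vyalyi [10] prove PSPACE-completeness for recurrences with a suitable fixed Boolean rule. Two further difficulties arise here. A recurrence dictates the next letter, whereas our single inequality bounds it from one side only, so every deviation must be shown to be useless. In addition, a tight exponent requires almost every position of the window to store a full letter of data.

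## 2 Designing Peptides with No Binding Window

### 2.1 Preliminaries

Fix $q\ge2$, put $Q=q-1$, and let $\Sigma=\{0,\dots,Q\}$. Following [1], an order $k$ sequence feature on $\Sigma^n$ is the indicator that $k$ given positions hold given letters. An order $k$ *model* $(f,\theta)$ consists of an integer combination $f$ of features of order at most $k$ and an integer threshold $\theta$. A first order model is thus a position weight matrix with a cutoff. A sequence is *binder-free* if $f(s)\le\theta$ for each of its contiguous windows $s\in\Sigma^n$.

**Definition 1.** *In DESIGN we are given a list of models on $\Sigma^n$ and a template in $(\Sigma\cup\{*\})^L$. We must decide whether the stars can be replaced by letters so that the result is binder-free for every model. In LINKER we are given one model and $u,v\in\Sigma^{n-1}$. We must decide whether $uwv$ is binder-free for some word $w$.*

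DESIGN can be solved with $O(Lq^n)$ evaluations of each model, by recording at each position which suffixes of length $n-1$ are attainable.

We call a model *simple* if it is first order and its coefficients have absolute value at most $C_q$. Here $C_q$ is a constant supplied by appendix A that depends only on $q$. The threshold is not restricted. SIMPLE DESIGN is DESIGN with one simple model. We write $O^*$ to hide factors polynomial in the input size.

### 2.2 Converting Design Problems to Programs

A *program* acts on $V$ registers with values in $\Sigma$, all initially zero. It is a list of instructions of three kinds:

- guess a new value for a register;
- set a register to $\varphi(r,r')$, for two registers $r,r'$ and a function $\varphi:\Sigma^2\to\Sigma$;
- assert that a register is zero.

A program is *satisfiable* if some guesses make every assertion hold. Any function of a constant number of registers can be computed from its table with a constant number of instructions and spare registers.

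**Theorem 1.** *For fixed $k$, an order $k$ instance of DESIGN can be converted in polynomial time to a program on $n+O(\log n)$ registers that is satisfiable exactly when the instance has a solution.*

*Proof.* The program scans the template, guesses a letter at each star, and keeps the last $n$ letters in $n$ registers that it reuses cyclically. It remains to test each window against each model.

Complementing the features with negative coefficients puts the test in the form $\sum_i c_iz_i\le\theta'$, with $O(n^k)$ terms, $c_i\ge0$ and $z_i\in\{0,1\}$. If $\theta'<0$ the test fails. Otherwise choose $2^B$ larger than $\theta'$ and all $c_i$, and add a constant term $2^B-1-\theta'$. The test now asks whether the total is below $2^B$.

For each bit position $0,\dots,B-1$, add to a counter the number of active terms having that bit, then halve the counter, rounding down. The counter fits in $O(\log n)$ registers. It ends at $\lfloor \text{total}/2^B\rfloor$, which we assert to be zero. ∎

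## 3 Modelling Computation with First Order Sequence Features

We now prove a converse of Theorem 1 that uses only a simple model. It passes through a type of machine suited to a single inequality.

### 3.1 Machines that Conserve the Sum of Their Letters

A *machine* has finitely many states, a queue of length $\mu$ over any finite alphabet, a circular tape of $D=\mu^2+\mu+1$ letters of $\Sigma$, and a stream of input bits. At step $j\ge1$ it sees the *transition*

$$\tau_j=(\sigma_{j-1},\ \gamma_{j-\mu},\ \iota_j,\ b_j),\qquad \iota_j=o_{j-D},$$

consisting of its state, a queue symbol, a tape letter and an input bit. The transition determines the next state $\sigma_j$, the queue symbol $\gamma_j$, and the letter $o_j$ that overwrites $\iota_j$. Values with index at most zero form the initial configuration. The transition table does not depend on $\mu$.

We require that $\sigma_j$ records $o_j$. We also require that each state has a *load* in $\{0,1\}$ satisfying

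$$\rho_j:=\mathrm{load}(\sigma_j)+o_j=\mathrm{load}(\sigma_{j-1})+\iota_j. \tag{1}$$

So the machine can carry one unit from cell to cell, but cannot create or destroy units. We consider only inputs whose first $3\mu$ bits are zero.

### 3.2 Runs Are Recorded as Binder-Free Sequences

Put $H=50q2^q$ and $W=3H$. We introduce *sites* $0,\dots,M$, in this order:

- the *reader*, site $0$;
- the *sensors*, sites $1,\dots,Q$;
- two *input sites* $\alpha$ and $\beta$;
- $QW+1$ consecutive groups, each with one *copy* of every possible transition;
- the *writer*, site $M$.

Sites other than $0$ and $M$ are *inner*. Site $i$ has *phase* $\pi_i=4q(4^i-1)$. Let $K=\pi_M$, which is a constant for a fixed machine. For $\mu\ge10K$ define

$$P=\mu+K+1,\qquad n=\mu P+\lfloor P/2\rfloor+1=D+O(\sqrt D).$$

We write $(j,p)$ for the position $jP+p$, and call $j$ its period when $0\le p<P$. The *trace* $x$ of a run is defined in each period $j\ge1$ by

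$$
x(j,p)=\begin{cases}
\mathbb 1[\iota_{j+1}\ge c] & p=\pi_c \text{ for a sensor } c,\\
b_{j+1} & p=\pi_\alpha,\\
1-b_{j+1} & p=\pi_\beta,\\
\mathbb 1[\tau_j=\tau] & p=\pi_i \text{ for a copy } i \text{ of } \tau,\\
0 & \text{any other } p<K,\\
o_{j-\mu-(p-K)(\mu-1)} & K\le p<P.
\end{cases} \tag{2}
$$

Let $t_0=3\mu P$. When we treat a trace as a peptide, we start it at position $t_0-n+1$. Its first $n-1$ letters form a word $u$ that does not depend on the input.

**Theorem 2.** *Fix a machine. Given $\mu\ge10K$ and an initial configuration, we can compute, in time polynomial in $\mu$, the word $u$ and a simple model on $\Sigma^n$ with two properties.*

1. *The trace of every input is binder-free.*
2. *Every binder-free sequence $x'$ beginning with $u$ is letterwise at most the trace of some input, and agrees with that trace at all of its positions $(j,\pi_\alpha)$.*

The proof is in appendix A. Almost everywhere, the model limits a letter to the value of one about $n$ places earlier, so data circulates at full density. Copied data cancels from the differences between these two letters, and we use those differences to carry control signals. They have coefficients of both signs, but (1) lets us add two nearly constant window sums that remove the negative ones. Choosing a letter below its limit can then only lower later limits. One deliberate exception, between $\alpha$ and $\beta$, provides nondeterminism.

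### 3.3 Converting Programs to Simple Design Problems

**Theorem 3.** *A program on $V$ registers can be converted in polynomial time to an instance of SIMPLE DESIGN, with window length $V+O(\sqrt V)$, that has a solution exactly when the program is satisfiable.*

The proof is in appendix B. The template feeds the program to a fixed machine through the input sites, and $O(\sqrt V)$ extra cells absorb changes in the sum of the registers.

## 4 Results and Discussion

### 4.1 Higher Order Features Can Be Traded for a Slightly Longer Window

**Theorem 4.** *For fixed $q\ge2$ and $k$, order $k$ DESIGN with window length $n$ reduces in polynomial time to SIMPLE DESIGN over the same alphabet with window length $n+O(\sqrt n)$.*

*Proof.* Apply Theorem 1 and then Theorem 3. ∎

The new window length does not depend on the number of models or the size of their coefficients. An $O^*(c^n)$ algorithm for one position weight matrix would therefore give an $O^*(c^{n+O(\sqrt n)})$ algorithm for any panel of second order models.

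### 4.2 The Dynamic Program Has the Optimal Base under SETH

The primal graph of a formula joins variables that share a clause. A path decomposition of width $pw$ is a sequence of bags of at most $pw+1$ variables, in which each clause lies in a bag and each variable occupies consecutive bags. Lampis [7] proposed the following statement.

**Hypothesis (pw-SETH).** *There is no $\varepsilon>0$ for which 3-SAT, given a path decomposition of its primal graph, can be solved in time $O^*(2^{(1-\varepsilon)pw})$.*

SETH [3] implies pw-SETH, since splitting the clauses of a formula on $v$ variables gives a 3-CNF formula of width $v+O(1)$.

**Theorem 5.** *For every fixed $q\ge2$, SIMPLE DESIGN is NP-complete, and the following are equivalent.*

1. *For some $\varepsilon>0$, SIMPLE DESIGN can be solved in time $O^*(q^{(1-\varepsilon)n})$.*
2. *The pw-SETH is false.*
3. *For some $\varepsilon>0$ and every fixed $k$, order $k$ DESIGN can be solved in time $O^*(q^{(1-\varepsilon)n})$.*

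*In particular, SETH rules out statement 1.*

*Proof.* We use the known correspondence between pathwidth and nondeterministic space [4, 7], and spell it out for programs.

Fix an integer $s$, and store $\lfloor s\log_2q\rfloor$ bits in each group of $s$ registers. Given a formula, a program walks along its decomposition. It guesses each variable on entry, frees its slot on exit, and asserts each clause at a bag containing it. It uses

$$V=s\left\lceil\frac{pw+1}{\lfloor s\log_2q\rfloor}\right\rceil+O_s(1)$$

registers. Theorem 3 now shows that SIMPLE DESIGN is NP-hard, and a completed template certifies membership in NP. Under statement 1 we decide the formula in time $O^*(q^{(1-\varepsilon)(V+O(\sqrt V))})$. Since $s\log_2q/\lfloor s\log_2q\rfloor\to1$, a large fixed $s$ gives statement 2.

Next assume statement 2 and take the program of Theorem 1. Encode each group of $s$ registers by $\lceil s\log_2q\rceil$ Boolean variables, with fresh variables whenever the group is written. Unit clauses fix the initial values. Each instruction constrains $O_s(1)$ variables, so it can be written in 3-CNF with $O_s(1)$ auxiliary variables. Its bag consists of these auxiliaries and the variables current just before or after it. The width is at most

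$$\lceil s\log_2q\rceil\cdot\frac{n+O(\log n)}{s}+O_s(1),$$

and a large fixed $s$, independent of $k$, gives statement 3. Statement 3 contains statement 1. ∎

### 4.3 Linker Design Is PSPACE-Complete

**Theorem 6.** *For every fixed $q\ge2$, LINKER is PSPACE-complete, even for simple models.*

*Proof.* We can guess $w$ one letter at a time while storing one window. So LINKER is in NPSPACE, which equals PSPACE [13].

For hardness, fix a polynomial space Turing machine for a PSPACE-complete language. Write its configurations one after another, each padded to length $\mu+1$ including end markers. Each symbol is then a fixed function of the symbols $\mu$, $\mu+1$ and $\mu+2$ places earlier, as in [10]. One of our machines generates this sequence in its queue by remembering the previous two symbols it read. It ignores its input and leaves an all-zero tape unchanged. On seeing acceptance, it enters a permanent state $\sigma^*$ and writes blanks forever.

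Let $\tau^*=(\sigma^*,\text{blank},0,0)$, and take $u$ and the model from Theorem 2. Let $v$ be any $n-1$ consecutive letters of the $P$-periodic sequence with ones at $\beta$ and at the copies of $\tau^*$, and zeros elsewhere. If the Turing machine accepts, the trace of the zero input eventually equals this periodic sequence, so it supplies a linker.

Conversely, a binder-free $uwv$ is at most some trace. For two copies $a>e$ of $\tau^*$, the word $v$ has ones at distance $\pi_a-\pi_e$, and hence so does the trace. The tape is zero, so both ones lie at sites. They lie in the same period because $P>2K$. Since a positive difference of two powers of four determines both powers, the sites are $a$ and $e$. Thus $\tau^*$ occurs, and the Turing machine accepts. ∎

## 5 Conclusion

Interactions between residues make it hard to optimize one window, but they are not needed to make it hard to avoid binders. Overlapping windows let one position weight matrix with bounded entries encode any fixed order design problem, with no change in the base of the exponential running time.

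The constant in our $O(\sqrt n)$ term is very large, so these worst-case results do not bound running times at $n=9$ or for the models fitted in [1]. Our tight time bound also concerns DESIGN only. We have not determined whether it extends to LINKER, or whether the overhead in Theorem 4 can be lowered to $O(\log n)$.

## References

1. Dai, Z., Huisman, B.D., Birnbaum, M.E., Gifford, D.K.: Extracting and interpreting the effects of higher order sequence features on peptide MHC binding
2. Doron-Arad, I., Mehalel, I., Mossel, E.: On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970 (2026)
3. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. *Journal of Computer and System Sciences* **62**(2), 367–375 (2001)
4. Iwata, Y., Yoshida, Y.: On the equivalence among problems of bounded width. In: *ESA* (2015)
5. Joshi, N., et al.: A theory of learning with autoregressive chain of thought. In: *COLT* (2025)
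6. Knuth, D.E.: Efficient balanced codes. *IEEE Transactions on Information Theory* **32**(1), 51–53 (1986)
7. Lampis, M.: The primal pathwidth SETH. In: *SODA* (2025)
8. Magen, R., Joshi, N., Vardi, G.: The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283 (2026)
9. Minsky, M.: *Computation: Finite and Infinite Machines*. Prentice-Hall (1967)
10. Parfenov, A., Vyalyi, M.: On the complexity of recurrence evaluation. arXiv:2606.01175 (2026)
11. Parker, A.S., Zheng, W., Griswold, K.E., Bailey-Kellogg, C.: Optimization algorithms for functional deimmunization of therapeutic proteins. *BMC Bioinformatics* **11**, 180 (2010)
12. Pierce, N.A., Winfree, E.: Protein design is NP-hard. *Protein Engineering* **15**(10), 779–782 (2002)
13. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* **4**(2), 177–192 (1970)
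14. Schubert, B., Kohlbacher, O.: Designing string-of-beads vaccines with optimal spacers. *Genome Medicine* **8**, 9 (2016)

# Appendix

## A Proof of Theorem 2 (Simulation by one inequality)

Put $N=(\mu-1)P+1$ and $P'=\lfloor P/2\rfloor$, so that $n=N+P+P'$. Define

$$\delta_t=x_t-x_{t-N},\qquad S_t=\sum_{i=0}^{N-1}x_{t-i},$$

and note that $S_t-S_{t-1}=\delta_t$.

Moving back $N$ places takes $(j,p)$ to $(j-\mu+1,p-1)$. For $p=0$ this is $(j-\mu,P-1)$, where a trace holds $o_{j-\mu-\mu^2}=\iota_{j+1}$. By (2), the only differences of a trace that can be nonzero in a period $j>\mu$ are

$$
\begin{aligned}
&\delta(j,0)=-\iota_{j+1}, &&\delta(j,K)=o_{j-\mu},\\
&\delta(j,\pi_i)=x(j,\pi_i), &&\delta(j,\pi_i+1)=-x(j-\mu+1,\pi_i)\quad(i\text{ inner}).
\end{aligned} \tag{3}
$$

### A.1 Window Sums Are Nearly Constant

Let $g(\tau_j)=\rho_{j-1}+\rho_j+\iota_j\in[0,3q]$. This is a function of the transition alone, because $\sigma_{j-1}$ records $o_{j-1}$.

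**Lemma 1.** *There is an integer $S^*$, independent of the input, such that $G_t:=S_{t-P'}+S_{t-P'-P}-2S^*$ satisfies $|G_t|\le8q$ on every trace for $t\ge t_0$. If moreover $t=(j,p)$ with $0\le p\le K$, then*

$$G_t=-g(\tau_{j-\mu})-\iota_{j-\mu+1}. \tag{4}$$

*Proof.* Sum (3) over period $j$. The pair $\alpha,\beta$ contributes zero, and so does each group of copies, since each always holds exactly one 1. The sensors contribute $\iota_{j+1}-\iota_{j-\mu+2}$. The total is therefore $o_{j-\mu}-\iota_{j-\mu+2}$. By (1), this equals $y_j-y_{j-1}$, where

$$y_j=-\rho_{j-\mu+1}-\iota_{j-\mu+2}\in[-2q,0].$$

Hence $S(j,p)=S^*+y_j$ for $K\le p<P$ and $j>\mu$. The constant $S^*$ can be read off in period $\mu+1$, before the inputs differ.

A partial sum of (3) within a period is at most $2Q+1$ in absolute value. Indeed, the reader and writer together contribute at most $Q$, the sensors at most $Q$, and the one unfinished pair or group at most 1. So $|S_t-S^*|\le4q$, which bounds $G_t$. For $0\le p\le K$, the two sums in $G_t$ end at phases at least $K$ of periods $j-1$ and $j-2$. Thus $G_t=y_{j-1}+y_{j-2}$, which is (4). ∎

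### A.2 Signals Do Not Interfere

A *tap* $(a,e,\varepsilon)$ has a target site $a$, an inner source site $e\ne a$, and a shift $-1\le\varepsilon<3Q$. Its *lag* is $P+\pi_a-\pi_e+\varepsilon$. Given a weight in $\{0,\pm1\}$ for each tap, let

$$A_t=\sum_{\text{taps}}\text{weight}\cdot\delta_{t-\text{lag}}.$$

For $-1\le d\le3Q$, we say that $(j,\pi_a+d)$ is at *offset* $d$ from site $a$.

**Lemma 2.** *Distinct taps have distinct lags. On a trace, for $t\ge t_0$, the following hold.*

1. *At the offsets from site $a$, only taps with target $a$ contribute to $A_t$. There, a tap $(a,e,\varepsilon)$ of weight $\omega$ adds $\omega x(j-1,\pi_e)$ at $(j,\pi_a+\varepsilon)$, adds $-\omega x(j-\mu,\pi_e)$ at the next position, and adds nothing at the other offsets.*
2. *If $t$ is not at an offset from any site, then $|A_t|\le4Q$.*

*Proof.* By uniqueness of base four expansions, a sum of two phases, or of three phases, determines its summands as a multiset. Phases are multiples of $4q$, while shifts differ by less than $4q$. Since $a\ne e$, the lag therefore determines the tap.

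By (3), a tap contributes at $t$ only if

$$t=jP+z+d,\qquad z=\pi_a+\pi_i-\pi_e,\qquad d=\varepsilon+\eta,$$

for some $j$, some site $i$ and some $\eta\in\{0,1\}$. Here $z\in[-K,2K]$ is a multiple of $4q$, $-1\le d\le3Q$, and $P>10K$. So $t$ determines $j$, $z$ and $d$.

If $z=\pi_s$ for a site $s$, then $\{a,i\}=\{s,e\}$. This forces $a=s$ and $i=e$, and (3) gives the first claim. Otherwise $e\notin\{a,i\}$. Any other representation of $z$ gives $\{a,i,e'\}=\{a',i',e\}$, whence $e'=e$ and $\{a',i'\}=\{a,i\}$. That leaves at most two choices of target and two of shift, and each such tap contributes at most $Q$ in absolute value. ∎

Let $h$ be an integer function on transitions with $|h|\le QW$. We build a *wire* to $a$ with shift $\varepsilon$ and value $h$ as follows. For each $\tau$, choose $|h(\tau)|$ copies of $\tau$ other than $a$, and give the corresponding taps the sign of $h(\tau)$ as their weight. By Lemma 2, the wire adds $h(\tau_{j-1})$ at offset $\varepsilon$ and $-h(\tau_{j-\mu})$ at offset $\varepsilon+1$. The bound $4Q$ elsewhere is unaffected by how many taps we use.

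### A.3 Defining the Model

Put $\lambda_c=20q2^{Q-c}$ for $1\le c\le Q$. We install the following wires and taps, and give all other taps weight zero. Using one threshold unit for each transition is a classical way to simulate an automaton [9].

- **Reader.** For each $0\le\varepsilon<3Q$, a wire with shift $\varepsilon$ and constant value $-(3Q-\varepsilon)H$.
- **Writer.** A wire with shift $-1$ whose value is $-W$ times the letter written by $\tau$.
- **Sensor $c$.** A wire with shift 0 and constant value $2H+10q-\lambda_c$.
- **Sites $\alpha$ and $\beta$.** A wire with shift 0, of value $2H+Q$ for $\alpha$ and $2H$ for $\beta$. Each also gets a wire with shift $-1$ and value $-g$, and a tap of shift $-1$ and weight $-1$ from every sensor.
- **A copy of $(\sigma,\gamma,c,b)$.** It gets:
  - a wire with shift 0 and value $2H-4+\mathbb 1[c=0]+\mathbb 1[\tau\text{ leads to }\sigma]$;
  - a wire with shift $-1$ and value $-g(\tau)-\mathbb 1[\tau\text{ writes }\gamma\text{ to the queue}]$;
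  - a tap of shift $-1$ and weight $-1$ from every sensor;
  - taps of shift 0, with weight $1$ from sensor $c$ and weight $-1$ from sensor $c+1$, when these sensors exist;
  - a tap of shift 0 and weight 1, from $\alpha$ if $b=1$ and from $\beta$ if $b=0$.

No tap is assigned twice. For an arbitrary sequence define

$$Z_t=\sum_{c=1}^Q\lambda_c\mathbb 1[x_{t-N-\pi_c}\ge c],\qquad R_t=Wx_{t-N}+H+A_t+G_t+Z_t.$$

Let $\ell=\pi_\beta-\pi_\alpha$. Put $\psi(0)=-QW$ and $\psi(c)=cW$ for $c\ge1$. Our model declares that the window ending at $t$ does not bind exactly when

$$\psi(x_t)\le R_t-x_{t-\ell}. \tag{5}$$

Each term depends on one letter among $x_{t-n+1},\dots,x_t$. Since the lags are distinct, the coefficients are bounded by a constant $C_q$. The constant term $H-2S^*$ serves as the threshold. We obtain $S^*$ and $u$ by running the machine for $3\mu$ steps.

Write $\operatorname{cap}(y)=\max(0,\min(Q,\lfloor y/W\rfloor))$. Then (5) implies $x_t\le\operatorname{cap}(R_t-x_{t-\ell})$. The converse holds whenever $R_t-x_{t-\ell}\ge-QW$.

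**Lemma 3.** *On arbitrary sequences, $R_t$ is nondecreasing in each earlier letter.*

*Proof.* A tap of lag $\Lambda$ involves $x_{t-\Lambda}$ and $x_{t-\Lambda-N}$. The lags are distinct and lie in $[P',P+P'-1]$, and $N>2P$. So each letter has coefficient at least $-1$ in $A_t$, and all letters involved lie between $P'$ and $n-1$ places back. Every letter in this range has coefficient at least 1 in $G_t$. The other terms are nondecreasing. ∎

**Lemma 4.** *On every trace, for $t\ge t_0$, we have $R_t-x_{t-\ell}\ge-QW$. At site $\alpha$ we have $R_t=W+Q$, and at site $\beta$ we have $R_t=W$. At every other position,*

$$x_t=\operatorname{cap}(R_t)=\operatorname{cap}(R_t-x_{t-\ell}). \tag{6}$$

*Proof.* First suppose that $t$ is not at offset 0 from an inner site. By Lemma 2 and (3), $R_t$ has the following main term.

| Position in period $j$ | Main term of $R_t$ | $x_t$ |
|---|---|---|
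| Reader, offset 0 | $W(x_{t-N}-Q)+H$ | $0$ |
| Reader, offsets $1,\dots,3Q$ | $2H$ | $0$ |
| Writer, offset $-1$ | $H-Wo_{j-1}$ | $0$ |
| Writer, offset 0 | $H+Wo_{j-\mu}$ | $o_{j-\mu}$ |
| Inner site, offset 1 | $Wx_{t-N}-H$, with $x_{t-N}\le1$ | $0$ |
| Anywhere else | $Wx_{t-N}+H$ | $x_{t-N}$ |

The remainder has three parts: $|G_t|\le8q$, $0\le Z_t\le10q2^q$, and the rest of $A_t$, which has absolute value at most $\lambda_1+10q=5q2^q+10q$. Together these are at most $H/2$. Since $Q<H/2$ and $W=3H$, each row gives (6) and the lower bound.

Now let $t=(j,\pi_a)$ with $a$ inner, so that $x_{t-N}=0$. Term $c$ of $Z_t$ reads position $(j-\mu+1,\pi_a-\pi_c-1)$. For $c<a$ this is an odd phase below $K$, which holds zero. For $c=a$ it holds $\iota_{j+1}$.

If $a$ is a sensor, it follows that

$$R_t=W+10q-\lambda_a+\lambda_a\mathbb 1[\iota_{j+1}\ge a]+Z'+G_t,\qquad 0\le Z'\le\sum_{c>a}\lambda_c=\lambda_a-20q.$$

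When $\iota_{j+1}\ge a$, this lies in $[W+2q,2W)$. Otherwise it lies in $[Q,W-2q]$. Both cases give (6).

At the other inner sites $Z_t=0$. The $-g$ part of the wire with shift $-1$ adds $g(\tau_{j-\mu})$, and the sensor taps with shift $-1$ add $\iota_{j-\mu+1}$. By (4), these cancel $G_t$ exactly. This gives the stated values at $\alpha$ and $\beta$. At a copy of $(\sigma,\gamma,c,b)$ it gives

$$R_t=W-4+\mathbb 1[\sigma_{j-1}=\sigma]+\mathbb 1[\gamma_{j-\mu}=\gamma]+\mathbb 1[\iota_j=c]+\mathbb 1[b_j=b],$$

so $\operatorname{cap}(R_t)=x_t$. The phase $\pi_a-\pi_\beta+\pi_\alpha$ lies in $(0,K)$. It is not the phase of a site, because $\beta\notin\{a,\alpha\}$. Hence $x_{t-\ell}=0$ and (6) holds. At all inner sites $R_t-x_{t-\ell}\ge0$, which completes the proof. ∎

### A.4 Every Binder-Free Sequence Lies Below a Trace

Lemma 4 shows that a trace satisfies (5) away from $\alpha$ and $\beta$. At $\alpha$, the right side of (5) is at least $W$ and $x_t\le1$. At $\beta$, it equals $W-b_{j+1}$, which permits $x_t=1-b_{j+1}$. This proves the first property.

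For the second, let $x'$ be binder-free and begin with $u$. For $j\ge3\mu$ put $b_{j+1}=\min(1,x'(j,\pi_\alpha))$, using zeros beyond the end of $x'$. Let $x$ be the trace of this input. We show by induction on $t$ that $x'_t\le x_t$, with equality at site $\alpha$.

The claim holds on $u$. For $t\ge t_0$, the induction hypothesis, (5) and Lemma 3 give

$$x'_t\le\operatorname{cap}\big(R_t(x')-x'_{t-\ell}\big)\le\operatorname{cap}\big(R_t(x)-x'_{t-\ell}\big).$$

We evaluate the right side by Lemma 4.

- At $\alpha$ it is 1, so $x'_t=b_{j+1}=x_t$.
- At $\beta$ we have $x'_{t-\ell}=b_{j+1}$, so it is $1-b_{j+1}=x_t$.
- Elsewhere it is at most $\operatorname{cap}(R_t(x))=x_t$.

This proves Theorem 2. ∎

## B Proof of Theorem 3 (Running a program with a conserved sum)

We use one machine, depending only on $q$, whose queue stays blank. Its state includes a *memory* of a fixed number of letters and flags. One of these is a failure flag, which we never clear.

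**Scripts.** An *operation* is any update of the memory, the load and the visited letter that obeys (1). There are finitely many operations, so we can give them binary codes of equal length. The machine idles, rewriting each letter unchanged, until it reads an input bit 1. It then reads two codes and a selector bit. On the step that reads the selector, it applies the selected operation and returns to idling.

Step $j$ visits cell $j\bmod D$, so inserting fewer than $D$ zeros directs an operation to any chosen cell. A *script* is a list of cells, each with two operations, which may coincide. It thus yields an input pattern of polynomial length in which only the selector bits are free. We start this pattern with $3\mu$ zeros. In everything below, the list of cells visited is fixed in advance, and an operation does nothing when the memory shows that it is not needed.

**Writing a letter.** Let $m=\lceil\sqrt V\rceil$. We set aside a *reservoir* of $10m$ cells, half initially equal to $Q$ and half to 0. To write a letter held in memory into a cell, the script performs two loops of $Q$ rounds.

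1. In each round of the first loop, it takes a unit from the cell if the cell is above the target. It then scans the reservoir and drops the unit in the first cell with room.
2. In each round of the second loop, it checks whether the cell is below the target. If so, it takes a unit from the first nonzero reservoir cell and brings it back.

If a scan cannot do what is needed, the failure flag is raised. So a write is either correct or raises the flag. It is correct whenever the reservoir total it requires lies in $[0,10Qm]$, and it then leaves the load at zero.

**Storing registers.** We control the sum by the classical device of complementing blocks and recording which were complemented (compare [6]). Split $V$ cells into at most $m$ blocks of at most $m$ cells, and give each block a *polarity* cell holding 0 or 1. A stored letter $c$ represents $c$ under polarity 0 and $Q-c$ under polarity 1. To *flip* a block is to complement all its letters and its polarity, which leaves the registers unchanged.

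An assignment is simulated by reading the relevant cells and polarities into memory and performing one write. A guess builds a letter in memory by $Q$ optional increments from zero, then writes it. A false assertion raises the failure flag. After each instruction, the script offers an optional flip of each block in turn.

Any run that never raises the flag simulates a satisfying execution of the program. Conversely, take a satisfying execution. We choose flips so that every write succeeds.

The *excess* of a block is the sum of $c-Q/2$ over its stored letters, so its absolute value is at most $Qm/2$. A flip negates it. Let $E$ be the total excess. Choosing the initial polarities greedily gives $|E|\le Qm$, and we restore this bound after each instruction.

An instruction changes $E$ by at most $Q$. If now $E>Qm$, flip blocks of positive excess until $E\le Qm$. This point is reached, since flipping all of them would give $E\le0$. Each flip lowers $E$ by at most $Qm$, so $E$ ends positive. The case $E<-Qm$ is symmetric.

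Even partway through a flip, we have $|E|\le 2Qm+Q\le3Qm$. The sum of the polarities changes by at most $m$. So the sum outside the reservoir stays within $4Qm+m\le5Qm$ of its initial value, and every write succeeds.

**Building the template.** We add two consecutive cells that always hold zero, for a total of at most $V+11m+2$ cells. Take the least $\mu\ge10K$ for which $D$ is at least this large. Then $n=V+O(\sqrt V)$.

The script ends by clearing all memory except the failure flag. The input then idles through both zero cells. Let $j^*$ be the step that visits the second. The transition $\tau_{j^*}$ equals one known transition $\tau^*$ exactly when the flag was never raised.

Take the model from Theorem 2. The template begins with $u$. It fixes position $(j,\pi_\alpha)$ to $b_{j+1}$ whenever the input pattern prescribes that bit. It ends with a fixed 1 at position $(j^*,\pi_a)$, for one copy $a$ of $\tau^*$. All other positions are stars. Its length is polynomial in $V$ and the length of the program.

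If the program is satisfiable, the trace of a successful run completes the template and is binder-free. Conversely, by Theorem 2, a binder-free completion lies below a trace whose input follows the pattern. That trace has a 1 at the final position, so $\tau_{j^*}=\tau^*$. The failure flag was therefore never raised, and the program is satisfiable. ∎
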